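# Solving Mean Field Games with Local Interactions: Where the Curse of Dimensionality Stops

Claude

*Autonomous unpublished manuscript*

## Abstract

In models of congestion and exploration, an agent's reward depends on the population density at its own position. We determine how many queries to the environment are needed to play an equilibrium of such a game, on a continuous state space of arbitrary dimension $d$. We assume bounded rewards, a nondecreasing $\kappa$-Lipschitz congestion cost, and dynamics that can be simulated backward. For a fixed horizon and number of actions, the worst-case cost of an $\varepsilon$-Nash equilibrium over all dimensions is $\exp(\widetilde\Theta(\sqrt{\kappa/\varepsilon}))$. Thus the curse of dimensionality holds up to dimension roughly $\sqrt{\kappa/\varepsilon}$ and stops there. Entropy regularization at temperature $\tau$ makes the cost polynomial in $1/\varepsilon$, with optimal degree of order $\sqrt{\kappa/\tau}$. With forward simulation alone, $\Omega(2^d)$ queries are needed even at constant accuracy. The lower bounds hold for all randomized algorithms.

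## 1 Introduction

Mean field games (MFGs) replace a large population by its distribution (Lasry and Lions, 2007). The interaction is *local* when an agent at $x$ pays a cost $f(x,m_t(x))$ that depends on the density there. Linear congestion and the entropy cost $\log m_t(x)$ are the standard examples.

Magnino et al. (2025) proposed DEDA-FP, a deep fictitious play method for non-stationary MFGs on continuous spaces. They argue that samples of the population are inadequate for local interactions, and they train an invertible generative model to evaluate its density. Their experiments are in dimensions one and two. Their error bound does not count samples, and it assumes Wasserstein-Lipschitz rewards, which local costs need not satisfy.

This leaves two questions. **Can any method solve locally coupled games in high dimension? Is invertibility needed?** For a single agent, a forward simulator suffices to plan at a cost independent of the state space (Kearns et al., 2002). Local interactions change the picture.

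> **Contributions.**
>
> - We determine the **complexity of unregularized equilibria**, up to logarithmic factors in the exponent. For **regularized equilibria** we determine the order of the polynomial degree (Theorem 1).
> - We give an algorithm that attains these bounds. It needs **no smoothness in the state, no function class and no contraction condition**, and it controls the true exploitability (Theorem 2).
> - We show that exploitability of order $1/(d^2\log d)$ requires $2^d/\mathrm{poly}(d)$ queries. This holds in a **one-step game with known additive dynamics**, for both linear and logarithmic congestion (Theorem 3).
> - We prove an **exponential separation** between forward and two-way simulation (Theorem 4).

### 1.1 Related Work

Ruthotto et al. (2020) treat local costs numerically in high dimension by tracking the density along trajectories. Nakamura and Saito (2026) bound the number of conditional gradient iterations for local couplings, where each iteration solves partial differential equations. Han et al. (2022) prove dimension-free error estimates for forward-backward McKean–Vlasov equations, and list pointwise density dependence as future work. Huang et al. (2024) obtain sample bounds from a model class and an oracle that runs the exact population flow. Neufeld et al. (2026) obtain polynomial costs for McKean–Vlasov equations with Lipschitz coefficients. We know of no earlier matching upper and lower bounds for local interactions (Table 1).

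| Work | Pointwise density cost | Counts queries | Free of $d$ | Matching lower bound |
|---|:-:|:-:|:-:|:-:|
| **This paper** | ✓ | ✓ | ✓ | ✓ |
| Magnino et al. (2025) | ✓ | ✗ | ✗ | ✗ |
| Nakamura and Saito (2026) | ✓ | ✗ | ✗ | ✗ |
| Han et al. (2022) | ✗ | ✗ | ✓ | ✗ |
| Huang et al. (2024) | ✗ | ✓ | depends on the class | ✗ |

*Table 1: Guarantees in the closest works.*

Our algorithm combines three known tools: reverse-time representations of densities (Milstein et al., 2004), accelerated proximal gradient descent (Nesterov, 2004; Tseng, 2008), and multilevel Picard sampling (Hutzenthaler et al., 2020; Beck et al., 2020). Grill et al. (2019) showed that entropy regularization gives polynomial costs in discounted planning.

The closest lower bounds concern matrices. Andoni et al. (2019) hide the information needed to solve a linear system on a distant sphere of a graph. Montanaro and Shao (2024) prove bounds exponential in the approximate degree for functions of an unknown sparse matrix. We use the distant-sphere idea on the hypercube, whose radial part plays the role of Nesterov's tridiagonal example. We also use the decision tree inequality of O'Donnell and Servedio (2007).

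## 2 Non-stationary MFGs with local interactions

**Notations.** The state space is $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ and the horizon is $T$. The action space $\mathcal A$ is standard Borel. It carries a probability measure $\alpha$ that we can sample, taken uniform when $\mathcal A$ is finite. All data are Borel. For sequences of functions, $\langle u,u'\rangle=\sum_{t=1}^T\int u_tu'_t\,dx$, with norm $\|\cdot\|$.

**Dynamics.** The initial state has density $m_0$, and $x_{t+1}\sim P_t(\cdot\mid x_t,a_t)$. A *backward simulator* takes $(t,y)$ and returns a random triple $(x,a,w)$, with $w\ge0$, such that for all $\psi\ge0$,

$$\int \psi(x,a,y)\,P_t(dy\mid x,a)\,\alpha(da)\,dx=\int \mathbb E_{t,y}[w\,\psi(x,a,y)]\,dy .$$

For $x_{t+1}=x_t+a_t+\xi_t$, with any noise law, one draws $a\sim\alpha$ and $\xi$ and returns $(y-a-\xi,a,1)$. Appendix A gives further examples.

**Policies.** A policy $\pi$ is a family of densities $\pi_t(\cdot\mid x)$ with respect to $\alpha$. Its state densities are $m^\pi_0=m_0$ and

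$$m^\pi_{t+1}(y)=\mathbb E_{t,y}\big[w\,m^\pi_t(x)\,\pi_t(a\mid x)\big].\tag{1}$$

**Rewards.** For a cost $u=(u_1,\dots,u_T)$ and a temperature $\tau\ge0$, let

$$J(\pi,u)=\mathbb E^\pi\sum_{t=0}^{T-1}\big[r_t(x_t,a_t)-u_{t+1}(x_{t+1})-\tau\log\pi_t(a_t\mid x_t)\big].$$

A population with densities $m$ creates the cost $f(m)$ given by $f(m)_t(x)=f_t(x,m_t(x))$. The unregularized game is the case $\tau=0$.

**Nash equilibrium.**

**Definition 1.** The *exploitability* of $\pi$ is $\mathcal E_\tau(\pi)=\sup_{\pi'}J(\pi',f(m^\pi))-J(\pi,f(m^\pi))$.

Equilibria are the policies with zero exploitability. For finite $\mathcal A$, the expected entropy penalty lies in $[0,\tau T\log|\mathcal A|]$, so

$$\mathcal E_0(\pi)\le\mathcal E_\tau(\pi)+\tau T\log|\mathcal A|.\tag{2}$$

**Definition 2.** A *query* is one evaluation of $m_0$, $r_t$ or $f_t$, or one call to the forward or backward simulator. A *solver* has a training phase and a decision routine, and both may make queries. The routine maps $(t,x)$, the training output and fresh randomness to an action. Given the training output, it therefore defines a policy $\hat\pi$.

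The solver has *accuracy* $\varepsilon$ if $\mathbb E\,\mathcal E_\tau(\hat\pi)\le\varepsilon$. Its *cost* is the expected number of queries in training plus one decision, at the worst $(t,x)$.

DEDA-FP is a solver that makes no queries at decision time. We allow such queries because otherwise even a single agent would have to memorize an arbitrary reward function. No oracle supplies the density of an infinite population.

## 3 Solving locally coupled games

Let $\tau>0$. We build the algorithm in two steps.

**Step 1: Evaluate functions on demand.** The best response $\pi^u$ to a cost $u$ is given by $v_T=0$ and

$$q_t(x,a)=r_t(x,a)+\int(v_{t+1}-u_{t+1})\,dP_t(\cdot\mid x,a),\quad v_t=\tau\log\int e^{q_t/\tau}d\alpha,\quad \pi^u_t=e^{(q_t-v_t)/\tau}.\tag{3}$$

Write $m^u=m^{\pi^u}$. By (1) and (3), the number $m^u_t(x)$ is a nested expectation of depth $O(T)$. If we update $u$ pointwise from $m^u$, the $k$-th iterate is a nested expectation of depth $O(kT)$. No function has to be fitted or stored.

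**Step 2: Sample on several levels.** Multilevel sampling evaluates an expectation of depth $D$ to accuracy $\delta$ at cost $e^{O(D)}\delta^{-O(1)}$.

> **Remaining challenges.** The number of iterations now appears in the exponent, so it must be as small as possible. The Lipschitz constants of one iteration also enter the exponent, so they must not grow with $\kappa/\tau$.

### 3.1 Accelerated cost averaging

We average costs, where fictitious play averages distributions, and we add a momentum variable $\zeta$.

Set $K=|\mathcal A|$ if $\mathcal A$ is finite, and $K=e^{4BT/\tau}$ otherwise. Here $B$, $\kappa$ and $W$ are the constants in Assumptions 1 and 2 below. Let $M\ge1$ bound the densities (1) of all policies with $\pi\le K$. The choice $M=W(WK)^T$ always works. Put

$$\rho=\frac{\kappa TM}{\tau},\qquad L=\frac{2TM}{\tau},\qquad\theta=\frac1{2\sqrt\rho}.$$

> **Algo. 1: Accelerated cost averaging**
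>
> 1. Replace each $f_t(x,\cdot)$ by its piecewise linear interpolant on a grid of $[0,M]$ with mesh at most $\varepsilon/(8\kappa T)$. Extend it to $\mathbb R$ by constants.
> 2. Define, without computing them, $u^0=f(0)$, $\zeta^0=\theta u^0$ and
> $$y^k=(1-\theta)u^k+\zeta^k,\qquad \zeta^{k+1}=\theta f(s^k),\qquad u^{k+1}=(1-\theta)u^k+\zeta^{k+1}.$$
> At each $(t,x)$, $s^k$ is the solution of the scalar equation $s+L\theta f(s)=m^{y^k}+L\zeta^k$.
> 3. Let $\pi=\pi^{u^k}$, with $k$ of order $\sqrt\rho\log(2\rho B/\varepsilon)$.
> 4. To act at $(t,x)$, draw $a\sim\alpha$ and estimate $\pi_t(a\mid x)$ by multilevel sampling. Clip the estimate to $[0,K]$, and accept $a$ with probability equal to the result divided by $K$. Repeat until an action is accepted.

## 4 On the complexity of local interactions

**Assumption 1 (Monotone congestion).** $|r_t|,|f_t|\le B$, and each $f_t(x,\cdot)$ is nondecreasing and $\kappa$-Lipschitz.

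**Assumption 2 (Reversibility).** $m_0\le W$, and there is a backward simulator with $w\le W$.

Fix $T\ge1$, $K\ge2$, $W\ge1$ and $B\ge2\kappa>0$. Consider the games that satisfy both assumptions, with horizon at most $T$ and at most $K$ actions. Let $Q_\tau(\varepsilon)$ be the minimax cost of accuracy $\varepsilon$ on these games in dimension $d$, maximized over $d$.

**Theorem 1 (Sharp complexity).** *There are a universal $c>0$ and a constant $C$ depending only on $T,K,W$ such that the following hold.*

*(a) For all small enough $\varepsilon$,*

$$c\,\sqrt{\frac{\kappa/\varepsilon}{\log(\kappa/\varepsilon)}}\ \le\ \log Q_0(\varepsilon)\ \le\ C\sqrt{\frac\kappa\varepsilon}\,\log\frac\kappa\varepsilon .$$

*(b) For $0<\tau\le\kappa$,*

$$\frac1{12}\sqrt{\frac\kappa\tau}-1\ \le\ \liminf_{\varepsilon\to0}\frac{\log Q_\tau(\varepsilon)}{\log(1/\varepsilon)}\ \le\ \limsup_{\varepsilon\to0}\frac{\log Q_\tau(\varepsilon)}{\log(1/\varepsilon)}\ \le\ C\sqrt{\frac\kappa\tau}.$$

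The upper bounds come from the next result, which also covers continuous action spaces of any dimension.

**Theorem 2 (Cost of Algo. 1).** *Suppose Assumptions 1 and 2 hold and $0<\varepsilon\le\tau\le\min(\kappa,B)$. Then Algo. 1 implements a policy $\hat\pi$ with $\mathcal E_\tau(\hat\pi)\le\varepsilon$. Its cost $Q$ satisfies*

$$\log Q\le C\,T\log(2WKM)\,\sqrt\rho\,\log\frac{2\rho B}{\varepsilon}$$

*for a universal $C$. At the same cost, $m^{\hat\pi}_t(x)$ can be estimated at any point with root mean square error $\varepsilon/B$.*

Theorem 2 is proved in Appendix B. The lower bounds come from the first example below, and the proof of Theorem 1 is completed in Appendix C.

## 5 Hard instances

Both examples have $T=1$, $m_0=1$ and actions $\{0,e_0/2\}$. Coordinates are numbered from $0$, and $e_0,\dots,e_{d-1}$ is the standard basis. For an integer $n\le d-1$, the *side* and the *cell* of $x\in[0,1)^d$ are

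$$\chi(x)=(-1)^{\lfloor2x_0\rfloor},\qquad c(x)=(\lfloor2x_1\rfloor,\dots,\lfloor2x_n\rfloor)\in\{0,1\}^n .$$

An agent only chooses its final side.

### 5.1 Congestion on the hypercube

**Environment:** Let $n$ be the largest integer below $d$ with $n\equiv1\pmod 4$. The next state is $x+a+e_i/2$, with $i$ uniform in $\{1,\dots,n\}$. Let $\bar f$ be $C^2$ on $[0,2]$ with $0<\kappa_0\le\bar f'\le\kappa$, and constant beyond $2$. Set $r=0$ and

$$f_1(y,m)=\bar f(m)-\gamma\,\chi(y)\,g(c(y)),\qquad 0\le\gamma\le\kappa .$$

Only the signs $g:\{0,1\}^n\to\{\pm1\}$ are unknown. The choices $\bar f(m)=m$ and $\bar f(m)=\log(m+\epsilon_0)$ are the congestion costs in the beach bar and four-rooms models of Magnino et al. (2025).

**Theorem 3.** *Consider a solver with cost at most $Q$ and accuracy $\varepsilon$ on all these games.*

*(a) If $\tau=0$, $d\ge18\sqrt{\kappa/\kappa_0}$ and $\varepsilon\le\kappa_0/(800\,d^2\log d)$, then $Q\ge2^d/(12d)^3$.*

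*(b) Let $\tau>0$, $d\ge6$ and $\eta=\sqrt{\tau/\bar f'(1)}$. There is $c_0>0$, depending only on $\bar f,\kappa,\tau$, such that $\varepsilon\le c_0e^{-8\eta d}$ implies $Q\ge c_0\,2^de^{-8\eta d}/d$.*

**Discussion:** Each component of a fictitious play iteration is easy here. The best response to a given cost, and the density of a given policy, can be computed exactly at any point from $2n$ evaluations. The difficulty lies in the equilibrium itself: an agent's action depends on the rewards in exponentially many distant cells.

### 5.2 Hidden competitors

**Environment:** Let $n=d-1\ge2$. The unknowns are signs $g$ and a permutation $\sigma$ of the cells. The map $\Sigma$ fixes the points with $\chi=1$, and translates the points with $\chi=-1$ from cell $c$ to cell $\sigma(c)$. The next state is $\Sigma(x)+a$, and

$$r_0(x,a)=\mathbf 1_{\{\chi(x)=-1\}}\,g(c(x))\,\chi(x+a),\qquad f_1(y,m)=\min(m,2)-1 .$$

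Since $\Sigma$ is a measure-preserving bijection, Assumptions 1 and 2 hold with $B=\kappa=W=1$.

**Theorem 4.** *Let $0\le\tau\le1/100$. A solver with accuracy $1/100$ on these games that never calls the backward simulator has worst-case cost at least $2^{d-5}$.*

**Discussion:** With backward calls, Theorem 2 and (2) give the same accuracy at a cost independent of $d$. An agent needs to know who else can reach its destination, and finding them means inverting the dynamics. The proof is in Appendix D.

## 6 Conclusion and Limitations

**Conclusions.** Unregularized games with local interactions admit no general solver whose cost is polynomial in $d$ and $1/\varepsilon$. With two-way simulation, the cost is nevertheless bounded uniformly in $d$, and regularization makes it polynomial. Both regimes follow a square-root law in the congestion strength. Forward samples alone give neither guarantee.

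**Limitations and future work.** Theorem 1(a) leaves a factor $\log^{3/2}(\kappa/\varepsilon)$ in the exponent. The bounds are free of $d$ only when $B$, $W$ and $\kappa$ are, and $M$ can grow exponentially with the horizon, or faster for infinite action spaces. Algo. 1 is therefore not proposed as a practical replacement for deep methods. Theorem 3 uses jump noise, and we do not know the complexity for Gaussian noise of fixed variance. We do not treat dynamics that depend on the population.

## A Model Assumptions

- **Invertible dynamics.** Suppose $y=F(x,a,\xi)$, where $F(\cdot,a,\xi)$ is a diffeomorphism. Draw $(a,\xi)$, and return $x=F^{-1}(y)$ and $w=|\det D_yF^{-1}|$. This is a backward simulator by the change of variables formula. It is the normalizing flow identity, applied to the environment.

- **Walls.** Suppose the move $x\mapsto x+a+\xi$ is cancelled when it is blocked. Given $(a,\xi)$, the possible preimages of $y$ are $y-a-\xi$, by an unblocked move, and $y$, by a blocked one. Pick one case at random. Return $w=2$ if it is valid and $w=0$ otherwise.

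- **Unbounded costs.** For finite $\mathcal A$, only the values of $f_t(x,\cdot)$ on $[0,M]$ matter. Costs such as $m$ and $\log(m+\epsilon_0)$ can be truncated at $M$.

- **Continuous actions with $\tau=0$.** Suppose $y=x+a+\xi$, the action ranges over a box in $d_a$ coordinates, and $\xi$ has density $\varrho$. Then every policy has densities at most $W(\int\sup_a\varrho(z-a)\,dz)^T$. Suppose also that $r_t$ and $P_t$ are Lipschitz in $a$, the latter in total variation. By dynamic programming, restricting actions to a grid of mesh $h$ changes optimal values by $O(h)$. Theorem 2 and (2) then apply with $K=O(\varepsilon^{-d_a})$ and again give $\log Q=\widetilde O(\varepsilon^{-1/2})$.

## B Proof of the upper bound

We prove Theorem 2. Lemma 1 shows that best responses are stable, Lemma 2 bounds the number of iterations, and Lemma 3 bounds the cost of evaluating an iterate.

Dividing all rewards by $\tau$ preserves $\rho$, $K$, $M$ and $B/\varepsilon$. We may therefore assume $\varepsilon\le\tau=1\le\min(\kappa,B)$. If $|u|\le B$, then (3) gives $|q_t|,|v_t|\le2BT$. Hence $\pi^u\le K$ and $m^u\le M$. Let $\Psi(u)=\sup_\pi J(\pi,u)$.

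**Lemma 1.** *If $|u|,|u'|\le B$, then*

$$0\le\Psi(u')-\Psi(u)+\langle m^u,u'-u\rangle\le\tfrac L2\|u'-u\|^2,\qquad\|m^{u'}-m^u\|\le L\|u'-u\|.$$

*Proof.* Let $\mathbb P^\pi$ be the law of a trajectory under $\pi$. Summing $\log\pi^u_t=q_t-v_t$ along a trajectory and taking expectations gives

$$J(\pi,u)=\int v_0m_0\,dx-\mathrm{KL}(\mathbb P^\pi\,\|\,\mathbb P^{\pi^u}).$$

So $\Psi(u)=\int v_0m_0\,dx$. Write $\mathbb P,\mathbb P'$ for the laws under $\pi^u,\pi^{u'}$, and let $G=\sum_t(u'_t-u_t)(x_t)$. Since $\Psi(u')=J(\pi^{u'},u)-\mathbb E'G$,

$$\Psi(u')-\Psi(u)+\mathbb EG=\mathbb EG-\mathbb E'G-\mathrm{KL}(\mathbb P'\|\mathbb P).\tag{4}$$

The left side equals $\Psi(u')-J(\pi^u,u')\ge0$.

Let $h^2=\int(\sqrt{d\mathbb P}-\sqrt{d\mathbb P'})^2$, which is at most either relative entropy. Both $\mathbb EG^2$ and $\mathbb E'G^2$ are at most $TM\|u'-u\|^2$. By Cauchy–Schwarz,

$$|\mathbb EG-\mathbb E'G|\le h\sqrt{2\mathbb EG^2+2\mathbb E'G^2}\le2h\sqrt{TM}\,\|u'-u\|.$$

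Subtracting $h^2$ and maximizing over $h$ bounds (4) by $TM\|u'-u\|^2$. This is the first claim.

Adding (4) to its version with $u$ and $u'$ exchanged gives $2h^2\le\mathbb EG-\mathbb E'G$. Thus $h\le\sqrt{TM}\|u'-u\|$. Hellinger distance decreases under marginalization, so

$$\|m^{u'}-m^u\|^2\le4M\big\|\sqrt{m^{u'}}-\sqrt{m^u}\big\|^2\le4MTh^2\le L^2\|u'-u\|^2.\qquad\square$$

**Lemma 2.** *In the original game, $\mathcal E_1(\pi^{u^k})\le72\rho^4B^2(1-\theta)^k+\varepsilon/4$.*

*Proof.* Interpolation preserves Assumption 1 and changes $f$ by at most $\varepsilon/(8T)$ on $[0,M]$. It therefore changes the exploitability of $\pi^{u^k}$ by at most $\varepsilon/4$. From now on $f$ denotes the interpolant.

*The dual problem.* Let $F_t(x,s)=\int_0^sf_t(x,s')\,ds'$, and let $F_t^*(x,\cdot)$ be its convex conjugate. The domain of $F_t^*(x,\cdot)$ is $[f_t(x,0),f_t(x,M)]$. On this interval it is nonnegative, $M$-Lipschitz and $1/\kappa$-strongly convex, and it vanishes at the left endpoint. Put

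$$\Phi(u)=\sum_t\int F_t^*(x,u_t(x))\,dx,\qquad \mathcal D=\Psi+\Phi .$$

The function $\mathcal D$ is continuous and strongly convex on the closed convex subset $\{f(0)\le u\le f(M)\}$ of $L^2$. It therefore has a minimizer $u^*$. By Lemma 1 and convexity, $u^*$ also minimizes $\Phi(u)-\langle m^{u^*},u\rangle$. This means $u^*=f(m^{u^*})$.

*One iteration.* Let $z^k=\zeta^k/\theta$. All of $u^k,y^k,z^k$ lie in the domain of $\Phi$. Define

$$\ell(z)=\Psi(y^k)-\langle m^{y^k},z-y^k\rangle+\Phi(z)\le\mathcal D(z).$$

The equation for $s^k$ says that $m^{y^k}-L\theta(z^{k+1}-z^k)\in\partial\Phi(z^{k+1})$. So $z^{k+1}$ minimizes $\ell(z)+\frac{L\theta}2\|z-z^k\|^2$, which is $(L\theta+1/\kappa)$-strongly convex. Since $u^{k+1}-y^k=\theta(z^{k+1}-z^k)$, Lemma 1 gives

$$\begin{aligned}\mathcal D(u^{k+1})&\le(1-\theta)\ell(u^k)+\theta\Big[\ell(z^{k+1})+\tfrac{L\theta}2\|z^{k+1}-z^k\|^2\Big]\\&\le(1-\theta)\mathcal D(u^k)+\theta\Big[\mathcal D(u^*)+\tfrac{L\theta}2\|u^*-z^k\|^2-\tfrac{L\theta+1/\kappa}2\|u^*-z^{k+1}\|^2\Big].\end{aligned}$$

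Set

$$E_k=\mathcal D(u^k)-\mathcal D(u^*)+\tfrac\theta2(L\theta+1/\kappa)\|u^*-z^k\|^2 .$$

Because $\kappa L\theta^2=\frac12\le1-\theta$, we obtain $E_{k+1}\le(1-\theta)E_k$. Also $\Phi(u^0)=0$ and $\theta(L\theta+1/\kappa)\le1$, so $E_0\le2BT+2B^2T\le4B^2T$. By strong convexity,

$$\|u^k-u^*\|^2\le2\kappa E_k\le8\rho B^2(1-\theta)^k.$$

*Exploitability.* Take $u=u^k$ and $u'=f(m^u)$. The exploitability of $\pi^u$ in the interpolated game is $\Psi(u')-J(\pi^u,u')$, which is at most $TM\|u'-u\|^2$ by Lemma 1. Since $u^*=f(m^{u^*})$,

$$\|u'-u\|\le(1+\kappa L)\|u-u^*\|\le3\rho\|u-u^*\|.$$

The claim follows from $TM\le\rho$. $\square$

The next lemma is a simple form of the multilevel Picard estimate.

**Lemma 3.** *Let $\Lambda\ge2$. Suppose that $h_1,\dots,h_D$ satisfy*

$$h_j(z)=\mathbb E\,\varphi_j\big(z,\omega,h_{i_1}(z_1),\dots,h_{i_b}(z_b)\big),$$

*where $0\le b\le\Lambda$, the indices $i_1,\dots,i_b$ are less than $j$, and the points $z_1,\dots,z_b$ are functions of $(z,\omega)$. Suppose $|\varphi_j|\le\Gamma$ and $\varphi_j$ is $\Lambda$-Lipschitz in each of its last $b$ arguments. Then, for $0<\delta\le\Gamma$, any value $h_j(z)$ can be estimated with root mean square error $\delta$ using $\Lambda^{O(D)}(\Gamma/\delta)^5$ evaluations of the maps $\varphi_i$.*

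*Proof.* We define estimators $H_{j,N}(z)$ by induction on $j$. Let $Y$ be the integrand defining $h_j(z)$. Let $Y_l$ be the same expression with each $h_i$ replaced by a fresh call to $H_{i,l}$, and put $Y_{-1}=0$. Define $H_{j,N}(z)$ as the sum, over $0\le l\le N$, of the average of $16^{N-l}$ independent copies of $Y_l-Y_{l-1}$. The two terms of each difference share the same $\omega$.

Suppose that, for all $i<j$ and all $l$, the estimator $H_{i,l}$ has error at most $a2^{-l}$ at every point and costs at most $a'32^l$, where $a\ge\Gamma$ and $a'\ge1$. Then, for all $l\ge0$,

$$\|Y_l-Y\|_2\le\Lambda^2a2^{-l},\qquad\|Y_l-Y_{l-1}\|_2\le3\Lambda^2a2^{-l}.$$

The mean of $H_{j,N}(z)$ is $\mathbb EY_N$. Its error is therefore at most

$$\Lambda^2a2^{-N}+\sum_{l\le N}4^{l-N}\cdot3\Lambda^2a2^{-l}\le7\Lambda^2a\,2^{-N}.$$

Its cost is at most $\sum_{l\le N}16^{N-l}\cdot2(1+\Lambda a'32^l)\le8\Lambda a'32^N$.

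By induction, the error is at most $(7\Lambda^2)^D\Gamma2^{-N}$ and the cost is at most $(8\Lambda)^D32^N$. Take the least $N$ for which the error bound is at most $\delta$. $\square$

**Proof of Theorem 2.** By Lemma 2, some $k=O(\sqrt\rho\log(2\rho B/\varepsilon))$ gives $\mathcal E_1(\pi)\le\varepsilon/2$ for $\pi=\pi^{u^k}$.

*Evaluation.* We apply Lemma 3 with $\Lambda=2WKM$ to the $D=O(kT)$ functions in (1), (3) and Algo. 1. Clip every argument to the known range of the function it represents. This leaves the exact values unchanged and gives $\Gamma=O(BT\Lambda)$. The Lipschitz constants are as follows.

- The formulas for $q_t$, $y^k$ and $u^{k+1}$ are $1$-Lipschitz in each argument.
- For finite $\mathcal A$, $v_t$ is a $1$-Lipschitz function of $K$ values of $q_t$. Otherwise, compute $\int e^{q_t}d\alpha$ and then its logarithm. Both maps are $e^{2BT}$-Lipschitz on their ranges, and $e^{2BT}\le K$.
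- The formula $\pi_t=\min(e^{q_t-v_t},K)$ is $K$-Lipschitz. The integrand in (1) is $W\max(K,M)$-Lipschitz.
- Let $b=m^{y^k}+L\zeta^k$. Both $s^k$ and $b-s^k$ are nondecreasing in $b$, so both are $1$-Lipschitz in $b$. Hence $\zeta^{k+1}=(b-s^k)/L$ is $1$-Lipschitz in $m^{y^k}$ and in $\zeta^k$.

Binary search on the interpolation grid finds $s^k$ exactly with $O(\log(2\rho/\varepsilon))$ queries. Every other map needs $O(1)$ queries.

*Sampling.* Use estimates with error $\delta\le1/(4K)$. The mean $\bar\pi$ of the clipped estimate satisfies $|\bar\pi-\pi|\le\delta$. The accepted action has density $\hat\pi=\bar\pi/\int\bar\pi\,d\alpha$. Therefore $|\hat\pi-\pi|\le4K\delta$ and $\hat\pi\le2K$, and the expected number of trials is at most $2K$.

By (1), $\Delta_t=\sup|m^{\hat\pi}_t-m^\pi_t|$ satisfies $\Delta_{t+1}\le\Lambda\Delta_t+2\Lambda\delta$. So $\Delta_t\le4\Lambda^T\delta$.

The two trajectory laws differ by at most $4KT\delta$ in $L^1$. The function $s\log s$ is $\frac12$-Hölder on $[0,2K]$ with constant $O(K)$. It follows that $|J(\hat\pi,u)-J(\pi,u)|=O(BT^2K^2\sqrt\delta)$ for $|u|\le B$. Hence

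$$\mathcal E_1(\hat\pi)\le\varepsilon/2+8\kappa T\Lambda^T\delta+O(BT^2K^2\sqrt\delta).$$

This is at most $\varepsilon$ for some $\delta$ with $\log(1/\delta)=O(T\log\Lambda+\log(2\rho B/\varepsilon))$. We may also require $(1+4\Lambda^T)\delta\le\varepsilon/B$, so that the estimate of $m_t^\pi(x)$ is an estimate of $m_t^{\hat\pi}(x)$ with the stated error. Lemma 3 gives $\log Q=O(kT\log\Lambda)$, which is the claimed bound. $\square$

## C Proof of the lower bounds

We prove Theorem 3. We first reduce the game to a convex problem on the cube. We then show that a cheap solver cannot correlate with distant rewards.

For a one-step game, let $F(y,m)=\int_0^mf_1(y,s)\,ds$ and

$$\mathcal P(\pi)=-J(\pi,0)+\int F(y,m_1^\pi(y))\,dy .$$

Convexity of $F$ gives, for all $\pi'$,

$$\mathcal P(\pi)-\mathcal P(\pi')\le J(\pi',f(m^\pi))-J(\pi,f(m^\pi))\le\mathcal E_\tau(\pi).\tag{5}$$

A policy is described by its mean final side $p(x)\in[-1,1]$, through $\pi(a\mid x)=1+\chi(x+a)p(x)$. Let $\bar p(c)$ be the average of $p$ over cell $c$.

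In this appendix, norms and inner products on $\{0,1\}^n$ use the uniform probability measure. Let $A$ be the operator that averages over the $n$ neighbors of a cell. It is symmetric and is a contraction on $L^2$ and $L^4$. Its eigenvalues are $(n-2l)/n$, with multiplicities $\binom nl$. Define

$$S(p)=\int_0^p\operatorname{artanh}s\,ds,\qquad H(z)=\int_0^z\frac{\bar f(1+s)-\bar f(1-s)}2\,ds .$$

Then $S''\ge1$, $H$ is even, and $\kappa_0\le H''\le\kappa$ on $[-1,1]$.

**Lemma 4.** *For $p:\{0,1\}^n\to[-1,1]$, let $U(p)$ be the average of $\tau S(p)+H(Ap)-\gamma g\,Ap$ over the cube. Then $\mathcal E_\tau(\pi)\ge U(\bar p)-\min U$.*

*Proof.* By (1), $m_1^\pi=1+\chi z$, where $z(y)$ is the mean of $p(y-a-e_i/2)$ over uniform $a$ and $i$. The shift by $e_0/2$ preserves $z$ and reverses $\chi$. Hence, up to a constant,

$$\mathcal P(\pi)=\int\big[\tau S(p)+H(z)-\gamma\,(g\circ c)\,z\big].$$

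The cell averages of $z$ are $A\bar p$. By Jensen's inequality, this integral is at least $U(\bar p)$, with equality when $p$ is constant on cells. Now apply (5). $\square$

From now on the signs $g(c)$ are independent and uniform, and $\bar p$ comes from the solver's policy. Expectations are over the signs and the training phase. Let

$$Z_j(c)=\binom nj^{-1/2}\sum_{c':\ \mathrm{dist}(c,c')=j}g(c'),$$

where dist is the Hamming distance. For each $c$, the random variables $Z_0(c),\dots,Z_n(c)$ are orthonormal, and $Z_0=g$. Counting neighbors gives

$$AZ_j=b_{j-1}Z_{j-1}+b_jZ_{j+1},\qquad b_j=\frac{\sqrt{(j+1)(n-j)}}n,\qquad b_{-1}=b_n=0.\tag{6}$$

Put $R=(n-1)/2$, which is even. Direct computation gives

$$n^{-1/2}=b_0\le\dots\le b_R\le1,\qquad b_{j+1}^2\ge b_jb_{j+2},\qquad\sum_{j=0}^R\frac1{b_j}\le2n.\tag{7}$$

For the last bound, use $n-j\ge R+1$ and $\sum_{i=1}^{R+1}i^{-1/2}\le2\sqrt{R+1}$.

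**Lemma 5.** *For every $j$, $\ |\mathbb E\langle\bar p,Z_j\rangle|\le\sqrt{Q/\binom nj}$.*

*Proof.* Fix $c$. Run the training phase, then one decision at a uniform point of cell $c$. Let $Y\in\{\pm1\}$ be the chosen side, so that $\mathbb E[\bar p(c)Z_j(c)]=\mathbb E[YZ_j(c)]$.

Each query reveals at most one sign. Given the transcript and the solver's randomness, the unread signs have mean zero. Hence $\mathbb E[YZ_j(c)]=\binom nj^{-1/2}\,\mathbb E[YX]$, where $X$ is the sum of the distinct signs read at distance $j$ from $c$. This sum is the final value of a martingale with at most $Q$ nonzero increments in expectation, each equal to $\pm1$. So $\mathbb EX^2\le Q$. Apply Cauchy–Schwarz and average over $c$. $\square$

**Proof of Theorem 3(a).** Choose

$$s=(24\,n^{3/2}\log n)^{-1/2},\qquad\gamma=H'(s).$$

Since $H'$ is odd, $\gamma g=H'(sg)$. By Taylor's formula, there is a constant $U_0$ such that

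$$\tfrac{\kappa_0}2\|Ap-sg\|^2\le U(p)-U_0\le\tfrac\kappa2\|Ap-sg\|^2.\tag{8}$$

*Some policy has a small residual.* Since $n$ is odd, $A$ is invertible. Let $p^\circ=sA^{-1}g$. Each $p^\circ(c)$ is a linear combination of independent signs, with variance

$$s^2\sum_l2^{-n}\binom nl\frac{n^2}{(n-2l)^2}\le\frac{\pi^2}4s^2n^{3/2}\le\nu:=\frac1{8\log n}.$$

Here we used $2^{-n}\binom nl\le n^{-1/2}$. Let $\tilde p$ be $p^\circ$ clipped to $[-1,1]$. By Hoeffding's inequality,

$$\mathbb E\|A\tilde p-sg\|^2\le\mathbb E\|\tilde p-p^\circ\|^2\le\int_0^\infty4t\,e^{-(1+t)^2/(2\nu)}dt\le4\nu e^{-1/(2\nu)}=\frac1{2n^4\log n}.\tag{9}$$

*A cheap solver has a large residual.* Define $\beta_0=1$ and $\beta_{j+2}=-\beta_jb_j/b_{j+1}$. Let

$$Z=\beta_0Z_0+\beta_2Z_2+\dots+\beta_RZ_R .$$

By (6), all terms of $AZ$ cancel except the last, so $AZ=\beta_Rb_RZ_{R+1}$. By (7), $\beta_{j+2}^2\le\beta_j^2b_j/b_{j+2}$, and hence $\beta_j^2\le b_0/b_j$. It follows that

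$$\mathbb E\|Z\|^2\le2\sqrt n,\qquad|\beta_Rb_R|\le1,\qquad\mathbb E\langle g,Z\rangle=1 .$$

Suppose $Q\le\frac{s^2}4\binom n{R+1}$. Lemma 5 gives

$$\mathbb E\langle sg-A\bar p,Z\rangle=s-\beta_Rb_R\,\mathbb E\langle\bar p,Z_{R+1}\rangle\ge s/2 .$$

By Cauchy–Schwarz,

$$\mathbb E\|A\bar p-sg\|^2\ge\frac{s^2}{8\sqrt n}=\frac1{192\,n^2\log n}.\tag{10}$$

*Conclusion.* We have $n\ge d-4\ge14\sqrt{\kappa/\kappa_0}$. Lemma 4 and (8)–(10) give

$$\mathbb E\,\mathcal E_0(\hat\pi)\ge\frac{\kappa_0}{384\,n^2\log n}-\frac\kappa{4n^4\log n}\ge\frac{\kappa_0}{768\,n^2\log n}>\varepsilon,$$

a contradiction. Therefore

$$Q>\frac{s^2}4\binom n{R+1}\ge\frac{2^n}{96\,(n+1)\,n^{3/2}\log n}\ge\frac{2^d}{(12d)^3}.\qquad\square$$

**Proof of Theorem 3(b).** Let $\kappa_1=\bar f'(1)$ and $\gamma=\kappa_1s$, with $s\in(0,1]$ chosen below. Constants in this proof depend only on $\bar f,\kappa,\tau$. The linearized optimality condition for $U$ is $(\tau+\kappa_1A^2)p=\gamma Ag$. Its solution is

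$$p^\circ=sA(\eta^2+A^2)^{-1}g=s\operatorname{Re}\,(A-\mathrm i\eta)^{-1}g .$$

*The solver is close to $p^\circ$.* Let $\tilde p$ be $p^\circ$ clipped to $[-\frac12,\frac12]$, so that $|\tilde p-p^\circ|\le(p^\circ)^2$. Then

$$\nabla U(\tilde p)=\tau(\operatorname{artanh}\tilde p-\tilde p)+A\big(H'(A\tilde p)-\kappa_1A\tilde p\big)+(\tau+\kappa_1A^2)(\tilde p-p^\circ).$$

Since $|H'(z)-\kappa_1z|\le Cz^2$, we get $\|\nabla U(\tilde p)\|\le C\|p^\circ\|_{L^4}^2$. Each $p^\circ(c)$ is a linear combination of independent signs with variance at most $s^2/(4\eta^2)$. Hence $\mathbb E\|p^\circ\|_{L^4}^4\le Cs^4$.

The function $U$ is $\tau$-strongly convex. Its minimizer $p^*$ therefore satisfies $\|\tilde p-p^*\|\le\|\nabla U(\tilde p)\|/\tau$. By Lemma 4, $\mathbb E\|\bar p-p^*\|^2\le2\varepsilon/\tau$. So, for some $C_1\ge1$,

$$\mathbb E\|\bar p-p^\circ\|^2\le4\varepsilon/\tau+C_1s^4.\tag{11}$$

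*$p^\circ$ depends on distant signs.* Define $\psi_n,\dots,\psi_0>0$ by the backward recursion

$$b_{j-1}\psi_{j-1}=\eta\psi_j+b_j\psi_{j+1}\qquad(1\le j\le n),$$

normalized so that $\eta\psi_0+b_0\psi_1=1$. By (6), $(A-\mathrm i\eta)\sum_j\mathrm i^{1-j}\psi_jZ_j=g$. Taking real parts shows that $|\mathbb E\langle p^\circ,Z_j\rangle|=s\psi_j$ for odd $j$.

Let $\mu_j=\max(\psi_j,\psi_{j+1})$. For $1\le j\le R$, the recursion and (7) give $\mu_{j-1}\le\mu_j(b_j+\eta)/b_{j-1}$. Also $1\le(b_0+\eta)\mu_0$. Multiplying these inequalities,

$$1\le\mu_R\,b_R\prod_{j=0}^R\Big(1+\frac\eta{b_j}\Big)\le\mu_Re^{2\eta n}.$$

The recursion at $j=R$ now yields $\psi_{R-1}\ge\psi:=\min(1,\eta)\,e^{-2\eta n}$.

*Conclusion.* Take $s^2=\psi^2/(8C_1)$. If $\varepsilon\le\tau s^2\psi^2/32$, the right side of (11) is at most $s^2\psi^2/4$. Since $R-1$ is odd, it follows that $|\mathbb E\langle\bar p,Z_{R-1}\rangle|\ge s\psi/2$. By Lemma 5,

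$$Q\ge\binom n{R-1}\frac{s^2\psi^2}4 .$$

Finally, $\binom n{R-1}\ge\frac12\binom nR\ge2^{d-5}/d$, and $s^2\psi^2$ is at least a constant times $e^{-8\eta d}$. $\square$

**Proof of Theorem 1.** The upper bound in (b) is Theorem 2. For (a), apply Theorem 2 with both temperature and accuracy equal to $\varepsilon/(1+T\log K)$, and use (2).

For the lower bounds, take $\bar f(m)=\kappa(\min(m,2)-1)$. The games of Section 5.1 then belong to the class, and $\kappa_0=\kappa$. For (a), apply Theorem 3(a) with the largest $d$ such that $800\,d^2\log d\le\kappa/\varepsilon$. For (b), apply Theorem 3(b) with $d=\lfloor\log(c_0/\varepsilon)/(8\eta)\rfloor$. The resulting exponent is

$$\frac{\log2}{8\eta}-1\ge\frac1{12}\sqrt{\frac\kappa\tau}-1.\qquad\square$$

## D Proof of the separation

We prove Theorem 4. Draw $\sigma$ and $g$ independently and uniformly, and describe the solver's policy by $p(x)$ as in Appendix C. By (2), $\mathbb E\,\mathcal E_0(\hat\pi)\le1/50$.

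A point $y$ can be reached from exactly two states. One, $x_+$, has side $1$ and lies in cell $c(y)$. The other, $x_-$, has side $-1$ and lies in cell $\sigma^{-1}(c(y))$. Thus

$$m_1(y)=1+\tfrac12\chi(y)\big(p(x_+)+p(x_-)\big).$$

For $\tau=0$, up to a constant,

$$\mathcal P=\int\Big[\tfrac18\big(p(x_+)+p(x_-)\big)^2-\tfrac12\,g(c(x_-))\,p(x_-)\Big]dy .$$

The policy with $p(x_-)=-p(x_+)=g(c(x_-))$ attains the value $-\frac12$.

Let $\lambda_\pm=\mathbb E[g(c(x_-))\,p(x_\pm)]$, with $y$ uniform. By (5) and Jensen's inequality,

$$\tfrac1{50}\ge\tfrac18(\lambda_++\lambda_-)^2+\tfrac12(1-\lambda_-)\ge\tfrac18(\lambda_++1)^2 .$$

The last step holds because the middle expression is nonincreasing in $\lambda_-\in[-1,1]$. Hence $\lambda_+<-\frac12$.

Now run the training phase and one decision at $x_+$, a point independent of $(\sigma,g)$. Without backward calls, a query in cell $c'$ reveals at most $\sigma(c')$ and $g(c')$. Let $E$ be the event that some query falls in cell $\sigma^{-1}(c(x_+))$. Outside $E$, the sign $g(c(x_-))$ is uniform given everything the solver has seen. Therefore $\mathbb P(E)\ge|\lambda_+|>\frac12$.

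There are $2^{d-1}$ cells and $\sigma$ is uniform, so the first $2^{d-3}$ queries find this cell with probability at most $\frac14$. By Markov's inequality,

$$\tfrac12<\mathbb P(E)\le\tfrac14+Q/2^{d-3}.$$

Thus $Q\ge2^{d-5}$. $\square$
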